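# Nearly Tight Communication Bounds for Zeroth-Order Feedback Optimization on General Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— In cooperative zeroth-order feedback optimization, each of $n$ agents controls one block of a $d$-dimensional joint action and measures only its own cost. For smooth, Lipschitz, nonconvex costs, Tang, Ren and Li reach expected squared gradient norm $\epsilon$ in $O(\bar b\sqrt n\,d/\epsilon^2)$ iterations, where $\bar b$ is the root-mean-square distance in the communication graph. They ask whether the dependence on the network can be improved. We determine, up to logarithms, what the network costs in communication. For every connected graph we define a covering parameter $\gamma$. We prove that any protocol with polynomially many rounds must send $\tilde\Omega(\gamma d/\epsilon)$ bits in the worst case, provided that $\epsilon$ is polynomially small in $n$ and $d$ is at least polylogarithmic in $1/\epsilon$. With noiseless measurements, a known synchronous network and shared randomness, a protocol with $O(d/\epsilon)$ rounds matches this bound. For equal block sizes, the order of $\gamma$ lies between $\sqrt n$ and $\sqrt{\bar b n}$, and both ends are attained. In particular, a square grid is as cheap as a complete graph up to logarithms.**

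## I. INTRODUCTION

This paper studies how much communication is needed to find a stationary point of

$$\min_{x^i\in\mathbb R^{d_i}}\ f(x^1,\dots,x^n)=\frac1n\sum_{i=1}^n f_i(x^1,\dots,x^n).\tag{1}$$

Agent $i$ sets the block $x^i$. It learns about its cost $f_i$ only by measuring it at the joint action currently applied to the system. A wind farm is the standard example: a turbine chooses its own setting, but its power also depends on the turbines upstream.

Tang, Ren and Li [1] proposed the ZFO algorithm for (1). It attains $\mathbb E\|\nabla f\|^2\le\epsilon$ after $O(\bar b\sqrt n\,d/\epsilon^2)$ iterations, where $d=\sum_i d_i$ and $\bar b$ is the root-mean-square distance between agents. They leave open whether the factor $\bar b\sqrt n$ can be reduced.

If messages are free, that factor is easy to remove. The agents measure a finite-difference gradient in $d+1$ rounds and then wait $O(n)\le O(d)$ rounds for it to be assembled. The lasting cost of the network is therefore its traffic. ZFO sends a table of $n$ entries over every link in every iteration. On a square grid, like the network simulated in [1], its guarantee amounts to $O(n^3d/\epsilon^2)$ transmitted numbers. We ask how far this can be lowered by any method.

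A lower bound must overcome a difficulty specific to feedback optimization. An action instantly changes the measurements of distant agents, so agents can signal through the plant, as in [6]. With exact measurements, this channel has unlimited capacity and bypasses the graph.

### A. Our Contributions

First, we prove a lower bound for every connected graph and every choice of block sizes. It is expressed through a parameter $\gamma$ that weighs, at each distance scale, the groups of agents that are far from the actuators. Suppose that $\epsilon$ is polynomially small in $n$ and $d$ is at least polylogarithmic in $1/\epsilon$. Then every protocol with polynomially many rounds sends $\tilde\Omega(\gamma d/\epsilon)$ bits on some instance. The bound allows arbitrary randomization, encoding, timing of messages and signaling through the plant. It holds even if agents measure their full local gradients.

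Second, we give a protocol that sends $\tilde O(\gamma d/\epsilon)$ bits in $O(d/\epsilon)$ rounds, in a range of $\epsilon$ that includes that of the lower bound. It uses exact function values, knowledge of the graph, synchronous rounds and a shared random seed.

Third, we evaluate $\gamma$. For equal block sizes, $\sqrt n/3\le\gamma\le2\sqrt{\bar bn}$, and neither bound can be improved in order. The parameter is not determined by $n$ and $\bar b$: two graphs with $\bar b=\Theta(\sqrt n)$ can have $\gamma=\Theta(n^{1/2})$ and $\gamma=\Theta(n^{3/4})$. When all agents share one channel of limited rate, $\gamma$ is also the correct network factor in the number of rounds.

### B. Related Work

*a) Cooperative zeroth-order optimization:* The journal version [2] of [1] adds convex and noisy problems, and keeps the factor $\bar b\sqrt n$ in the nonconvex case. Later work treats asynchronous agents [3], [4] and diminishing step sizes [5]. These results are upper bounds. We know of no published characterization of the traffic required on a given graph.

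*b) Communication complexity:* Bit lower bounds for convex optimization go back to [7]; see [8] for many machines. In nonconvex consensus optimization, graph-dependent lower bounds count rounds [9], or time under bandwidth limits for methods that exchange coordinates [10]. Summing lower bounds over many cuts is a standard way to account for topology [11], [12], and we use it here.

*c) Hard nonconvex functions:* Hiding directions one after another, and bounding queries by a radial map, come from [13]. Peng, Tang and Jia [14] obtain a factor $\sqrt n$ in finite-sum query complexity by spreading each hidden direction over all components; see also [15]. We borrow this idea. Their bound counts oracle calls and involves no graph. Hidden regions nested over many scales give low-dimensional query lower bounds in [16], [17]. Our recursion is of that general type. It is designed so that each stage hides a vector whose length is proportional to the available dimension, and so that each agent sees only its group's share of that vector.

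*d) Variance reduction:* Our protocol uses recursive gradient differences [18], nested in time as in [19], [20]. On a star, compressed differences already give $O(\sqrt n\,d/\epsilon)$ uplink coordinates [21]. What is new in our protocol is a sampling rule adapted to all distance scales of the graph at once.

### Notation

The symbol $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of the logarithms of $d$, $K$, $T$ and $2+G^2/\epsilon$, which are defined below.

## II. PROBLEM FORMULATION

The $n\ge2$ agents are the nodes of a connected undirected graph $\mathcal G$, and $d_i\ge1$ for all $i$. Let $b_{ij}$ be the graph distance, and put $\bar b=(n^{-2}\sum_{i,j}b_{ij}^2)^{1/2}$. Diameters of sets are measured in this distance.

A *protocol* runs for $T$ synchronous rounds. All agents know the graph, the block sizes and the problem parameters, and they share a random seed. Each round has two parts.

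1) **Acting and measuring.** Every agent $i$ chooses $x^i(t)$ and then observes $f_i(x(t))$ exactly.

2) **Messages to neighbors.** Every agent sends each neighbor a finite, possibly empty, string of bits. The string arrives before the next round.

An agent's decisions are arbitrary measurable functions of the seed and its own history. There are no additional delays; in the notation of [1], $\Delta=0$.

**Assumption 1.** Every $f_i$ is $G$-Lipschitz with an $L$-Lipschitz gradient, and $f(0)-\inf f\le F$.

A protocol is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(x(T))\|^2\le\epsilon$ on all instances satisfying Assumption 1. The ergodic guarantee of [1] implies this one, since the agents can finish by replaying a random iterate. The *traffic* of a protocol is the expected number of bits sent, summed over all links and rounds, in the worst case over these instances. We write

$$K:=LF/\epsilon,$$

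which is the order of the number of steps that gradient descent needs.

## III. ALGORITHM

### A. Preliminaries on Coverings of the Network

For an agent $i$ and an integer $r\ge1$, define

$$Z_i(r):=\min_{\mathcal A}\sum_{A\in\mathcal A}\Big(\frac{|A|}{n}\Big)^{2/3}.\tag{2}$$

The minimum is over families $\mathcal A$ of sets of diameter less than $r$ that cover $\{j:b_{ij}\ge r\}$. It is attained by a partition of that set. The network parameter is

$$\gamma:=\max_{r\ge1}\ r\sum_{i=1}^n\frac{d_i}{d}\,Z_i(r)^{3/2}.\tag{3}$$

To interpret it, suppose that the agents far from $i$ make up a constant fraction of the network and form $m$ equal, well-separated groups of diameter less than $r$. Then $rZ_i(r)^{3/2}$ has order $r\sqrt m$.

The coverings also tell us whom to sample. Call the $\ell_n:=\lceil\log_2n\rceil$ powers of two below $n$ the *scales*. Put $\gamma_i:=\sum_r rZ_i(r)^{3/2}$, summed over the scales, and let the *root* $o$ be an agent that minimizes $\gamma_i$. For each scale $r$, fix a partition attaining $Z_o(r)$. For $\delta\in(0,1]$, define

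$$M_{j,r}:=\frac{n\delta^2}{Z_o(r)\,(|A|/n)^{1/3}},\qquad M_j(\delta):=1+\big\lfloor\max_rM_{j,r}\big\rfloor,\tag{4}$$

where $A$ is the part containing $j$ at scale $r$. If $b_{oj}<r$, set $M_{j,r}:=0$.

### B. The Proposed Algorithm

Measurements use no traffic, so every agent can estimate its whole local gradient at every step. Only a random subset of agents reports, and the reports are added up on their way to the root. Changes of the gradient over short periods are estimated from few agents, and changes over long periods from many.

---

**Algorithm 1:** Feedback optimization with multiscale sampling

Set $S=\lceil8K\rceil$, $\ell_S=\lceil\log_2S\rceil$, $\zeta=\sqrt{\epsilon/20}$, $u=\zeta/(L\sqrt d)$ and $x_0=0$.

**for** $s=0,\dots,S-1$ **do**

1. The agents apply $x_s$, and then apply $x_s$ with each of the $d$ coordinates in turn increased by $u$. Agent $j$ forms the vector $g_j(s)$ of its forward difference quotients, each rounded to the nearest multiple of $\zeta/\sqrt d$.

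2. If $s=0$, the vector $D_0=\frac1n\sum_jg_j(0)$ is summed at $o$ along a spanning tree.

3. If $s\ge1$, let $p=p(s)$ be the largest power of two dividing $s$, and let $M_j=M_j\big(1/(p\sqrt{2\ell_n\ell_S})\big)$. Using the shared seed, put each $j$ in a set $J_s$ independently with probability $1/M_j$. The vector
$$D_s=\frac1n\sum_{j\in J_s}M_j\big(g_j(s)-g_j(s-p)\big)$$
is summed at $o$ along the tree given by Lemma 5 in Appendix II.

4. The root sends the block $D_s^i$ to agent $i$ along a shortest path.

5. Agent $i$ sets $v_0^i=D_0^i$, or $v_s^i=v_{s-p}^i+D_s^i$ if $s\ge1$. It then updates $x_{s+1}^i=x_s^i-v_s^i/(2L)$.

**end**

In the last round, apply $x_s$ for a common uniformly random $s\in\{0,\dots,S-1\}$.

---

*Remark 1.* Every transmitted quantity is an integer multiple of $\zeta/(n\sqrt d)$ and is sent as an integer of fixed length. The schedule of transmissions depends only on the seed, so no identifiers or time stamps are needed.

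## IV. COMPLEXITY ANALYSIS

**Theorem 1** (Main result)**.** *There is an absolute constant $C_*$ such that the following holds for every connected graph and all block sizes. Let $T\ge dK$ be an integer, and suppose that*

$$K\ge C_*\sqrt n,\qquad G^2\ge C_*(nK)^{2/3}\epsilon,\qquad d\ge C_*\sqrt n\,\log^2T.\tag{5}$$

*Then every $\epsilon$-accurate protocol with at most $T$ rounds has traffic at least*

$$\frac{\gamma\,d\,K}{C_*\log^4(2n)\,\log^2T}.$$

*This remains true if each agent $i$ also observes $\nabla f_i(x(t))$ in every round.*

**Theorem 2** (Matching protocol)**.** *If $K\ge\sqrt n$, then Algorithm 1 is $\epsilon$-accurate, takes $O(dK)$ rounds, and has traffic*

$$O\Big(\gamma\,d\,K\,\log^{3/2}(2n)\,\log^{3/2}(2K)\,\log(d+dG^2/\epsilon)\Big).$$

**Corollary 1** (Sample complexity on a shared channel)**.** *Suppose that the whole network can carry at most $Q$ bits per round, for an integer $1\le Q\le\gamma$. Assume that (5) holds with $T=\lceil ndK\rceil$. Then the least number of rounds of an $\epsilon$-accurate protocol is $\tilde\Theta(\gamma dK/Q)$.*

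Theorem 1 is proved in Appendix I, and the other two results in Appendix II. Several comments are in order.

1) **Tightness.** Under (5), with $CdK\le T\le(dK)^{O(1)}$, the optimal traffic is $\tilde\Theta(\gamma dLF/\epsilon)$. Measuring gradients in place of function values saves at most logarithmic factors in traffic.

2) **The conditions.** For constant $G,L,F$, the first two conditions in (5) hold once $\epsilon$ is a small multiple of $n^{-2}$. Since $d\ge n$, the third holds whenever $d\ge C_*^2\log^4T$. Large networks with scalar actions, such as wind farm models, are therefore covered. The constant $C_*$ is large, and we have not optimized it.

3) **Dependence on the network.** Links of unlimited rate make the factor $\bar b\sqrt n$ of [1] unnecessary in the number of rounds. In the traffic, and in the number of rounds on a shared channel, the factor $\gamma$ is necessary and sufficient.

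4) **A limit on the rounds is needed.** Gradient descent shows that a ball of known radius contains a nearly stationary point. Given unlimited time, the agents could silently tabulate rounded gradients on a fine grid in that ball. Any element of a known finite set can be sent as one bit, whose round encodes the element. Summing the tables along a spanning tree and announcing the answer would then take $2(n-1)$ bits.

## V. EXAMPLES

Let $P_i(r)$ be the fraction of agents $j$ with $b_{ij}\ge r$. Let $\mathsf N(r)$ be the least number of sets of diameter less than $r$ that cover the graph. Subadditivity of $t\mapsto t^{2/3}$ and Hölder's inequality give

$$P_i(r)\le Z_i(r)^{3/2}\le\sqrt{\mathsf N(r)}\,P_i(r).\tag{6}$$

### A. General Networks

**Proposition 1.** *Let $\hat b=\frac1{nd}\sum_{i,j}d_ib_{ij}$. Then $\sqrt n/3\le\gamma\le2\sqrt{\hat bn}$. If all blocks have the same size, then $\hat b\le\bar b$.*

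*Proof.* Taking $r=1$ gives $\gamma\ge(n-1)^{3/2}/n\ge\sqrt n/3$.

For the upper bound, only $r<n$ matters. Take a maximal set of agents at mutual distance at least $r/2$. The open balls of radius $r/2$ around them cover the graph. The open balls of radius $r/4$ are disjoint, and each contains at least $r/4$ agents. Hence $\mathsf N(r)\le4n/r$, and (6) gives

$$rZ_i(r)^{3/2}\le2\sqrt{nrP_i(r)}\le2\Big(\sum_jb_{ij}\Big)^{1/2}.$$

Average over $i$ with weights $d_i/d$ and apply Jensen's inequality. The last claim is the Cauchy–Schwarz inequality. ∎

### B. Grids and Radial Networks

Consider an $a\times a'$ grid with $a\le a'$. Covering it by squares of side $\lceil r/2\rceil$ gives $\mathsf N(r)\le(4a'/r)^2$ for $r\le2a'$. Also, $P_i(\lceil a'/4\rceil)\ge1/4$ for every $i$. By (6), $a'/16\le\gamma\le4a'$.

Next consider a *spider*, which consists of $m\ge2$ paths of length $\ell$ joined at a hub. Here $n=m\ell+1$ and $\bar b=\Theta(\ell)$. Take $r=\lceil\ell/2\rceil$, and on each leg consider the agents at distance at least $r$ from the hub. These $m$ sets are at mutual distance at least $r$, and each holds at least $n/(4m)$ agents. All but at most one of them are at distance at least $r$ from any given agent $i$. Hence $Z_i(r)\ge(m-1)(4m)^{-2/3}$. Together with Proposition 1, this gives $\gamma=\Theta(\ell\sqrt m)=\Theta(\sqrt{\bar bn})$.

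The following orders hold for arbitrary block sizes.

| Graph | $\bar b$ | Factor $\bar b\sqrt n$ of [1] | $\gamma$ |
|---|---|---|---|
| Complete graph or star | $1$ | $n^{1/2}$ | $n^{1/2}$ |
| Square grid | $n^{1/2}$ | $n$ | $n^{1/2}$ |
| Spider with about $\sqrt n$ legs | $n^{1/2}$ | $n$ | $n^{3/4}$ |
| Path | $n$ | $n^{3/2}$ | $n$ |

In the regime of Theorem 1, adding links to a square grid can therefore save only logarithmic factors in traffic. A radial network with the same order of size and diameter needs polynomially more.

## VI. CONCLUSION

Under conditions (5) and with polynomially many rounds, the parameter $\gamma$ determines the traffic of cooperative nonconvex feedback optimization on every graph, up to logarithms. Questions left open include 1) the exact logarithmic factors, 2) the low-accuracy regime excluded by (5), 3) noisy measurements, and 4) matching protocols for unknown or changing graphs.

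## APPENDIX I
## PROOF OF THEOREM 1

In the hard instance, costs depend only on the actions of a set $I$ of agents whose own costs vanish. The plant can therefore carry information out of $I$, but not into it. The nonzero costs belong to $m$ groups that are far from $I$ and from each other. Reaching a stationary point requires passing many stages. In each stage, $I$ must align its action with a sum of $m$ independent vectors, one held by each group.

### A. Placing the Actions and the Costs

A *layout* consists of a nonempty set $I$, groups $A_1,\dots,A_m$ of a common size $n_0\ge1$, and an integer $r\ge1$. We require that the neighborhoods $\{j:\operatorname{dist}(j,A_a)<r\}$ be disjoint from each other and from $I$. Put

$$d_I=\sum_{i\in I}d_i,\qquad\lambda=\frac{n_0\sqrt m}{n}\le1,\qquad V=r\,m\,\lambda\,d_I.$$

**Lemma 1.** *Some layout satisfies $V\ge c\gamma d/\log^4(2n)$, $d_I\ge d/(11\sqrt n)$ and $\lambda\ge1/(11\sqrt n)$.*

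*Proof.* Choose a layout that maximizes $V$. One candidate takes $r=1$, lets $I$ be the $\lceil n/2\rceil$ agents with the largest blocks, and makes every other agent a group. Hence $V\ge\frac d{2n}(n/3)^{3/2}\ge d\sqrt n/11$. Each neighborhood contains at least $r$ agents, so $rm\le n$. It follows that $\lambda d_I\ge d/(11\sqrt n)$, which gives the last two claims.

For the first claim we use a consequence of [22, Lemma 3.1]. For every $n$-point metric space and $D>0$, there is a random partition into sets of diameter at most $D$ with this property: for $0<t\le D/8$, any given closed ball of radius $t$ lies in one part with probability at least $n^{-16t/D}$.

Let $r_0$ attain the maximum in (3). Take $D=r_0/2$ and $t=D/(16\log_2n)$, so that this probability is at least $1/2$. Mark each part by an independent fair coin, and let $I$ be the union of the marked parts. The *core* of an unmarked part consists of the agents whose ball of radius $t$ lies in that part. Let $Z$ be the sum of $(|A|/n)^{2/3}$ over all cores $A$.

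If $b_{ij}\ge r_0$, then $i$ and $j$ lie in different parts. So with probability at least $1/8$, we have $i\in I$ and $j$ in a core. Fix $i$ and repeat the experiment $k=\lceil8\log(2n)\rceil$ times independently. With probability at least $1/2$, the cores from the repetitions with $i\in I$ cover $\{j:b_{ij}\ge r_0\}$. Therefore $k\,\mathbb E[\mathbf 1_{i\in I}Z]\ge Z_i(r_0)/2$. By Jensen's inequality,

$$\mathbb E[d_IZ^{3/2}]\ge\sum_id_i\Big(\frac{Z_i(r_0)}{2k}\Big)^{3/2}=\frac{\gamma d}{r_0(2k)^{3/2}}.$$

Fix an outcome that attains at least this value. For some power of two $n_0$, the number $m$ of cores with size in $[n_0,2n_0)$ satisfies $m(2n_0/n)^{2/3}\ge Z/\log_2(2n)$. Shrink these cores to size $n_0$ and put $r=\lfloor t\rfloor+1$. This is a layout, and its value is at least

$$\frac{t\,d_IZ^{3/2}}{2\log_2^{3/2}(2n)}\ge\frac{c\gamma d}{\log^4(2n)}.\qquad∎$$

### B. The Hard Function

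Define

$$R_\ell=\tau_\ell^{2/3},\qquad W_\ell=\tau_\ell^{5/6},\qquad\tau_{\ell+1}=2\tau_\ell+11R_\ell.$$

Fix an absolute constant $\tau_0\ge1000$ so large that, for all $\ell\ge0$,

$$2^\ell\tau_0\le\tau_\ell\le2^{\ell+1}\tau_0,\qquad W_{\ell+1}\ge W_\ell+3R_\ell,\qquad\sum_{\ell\ge0}\tau_\ell^{-1/6}\le\frac1{16}.\tag{7}$$

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\psi_\ell(t)=\psi\big((t-\tau_\ell+2W_\ell)/W_\ell\big)$. Also fix smooth nonincreasing functions $\alpha,\beta,\phi$ on $[0,\infty)$, each constant near $0$, such that:

- $\alpha=1$ on $[0,\frac18]$ and $\alpha=0$ on $[\frac14,\infty)$;
- $0\le\beta\le1$, $\beta'\le-2$ on $[\frac18,\frac14]$, and $\beta=0$ on $[\frac12,\infty)$;
- $0\le\phi\le10$, $\phi'\le-2$ on $[\frac14,4]$, and $\phi=0$ on $[5,\infty)$.

Write $\omega(y)=\sqrt{1+\|y\|^2}$ and $\bar y=y/\omega(y)$. The gradient and Hessian of $\omega$ have norm at most $1$.

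*Random data.* Take a complete binary tree of height $H$, with leaves $0,\dots,N-1$ from left to right, where $N=2^H$. The dimensions $q$ and $q_0$ below are chosen in Section E.

- Leaf $k$ has *shares* $\xi_{1,k},\dots,\xi_{m,k}\sim\mathcal N(0,I_q/q)$ and a direction $\theta_k=m^{-1/2}\sum_a\xi_{a,k}$.
- The internal node whose right subtree begins at leaf $k$ has a *key* $\pi_k$, uniform on the unit sphere of $\mathbb R^{q_0}$.

All shares and keys are independent. The data are *regular* if $\|\xi_{a,k}\|\le2$ and $\frac12\le\|\theta_k\|\le2$ for all $a,k$.

*Functions.* A node of height $\ell$ carries functions $h,\nu^1,\dots,\nu^m$ of $(y,w_0,\dots,w_{\ell-1})\in\mathbb R^q\times(\mathbb R^{q_0})^\ell$. At leaf $k$, put $\chi(y)=100\langle\theta_k,\bar y\rangle-\omega(y)$ and

$$h=\chi+200+(\tau_0-400)\,\psi\Big(\frac{\chi-25}5\Big),\qquad\nu^a=100\langle\sqrt m\,\xi_{a,k}-\theta_k,\bar y\rangle.$$

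At a node of height $\ell+1$ with key $\pi$, let the subscripts $-$ and $+$ refer to the left and right child. Evaluate $\alpha,\beta,\phi$ at $\sigma=\|w_\ell/R_\ell-\pi\|$, and put

$$\begin{aligned}h&=(1-\alpha)\big[h_-+R_\ell\,\psi_\ell(h_-)\,\phi\big]+\alpha\big[h_++\tau_\ell+10R_\ell\big]+R_\ell\beta-\omega(w_\ell),\\ \nu^a&=(1-\alpha)\nu^a_-+\alpha\nu^a_+.\end{aligned}\tag{8}$$

The function $h$ is to be maximized. When $h_-$ is nearly maximal, the term with $\phi$ pulls $w_\ell$ toward the key. Near the key, $h_+$ replaces $h_-$ on the same variables. All leaves thus reuse the same $q$ coordinates.

At every node put $h^a=h+\nu^a$. Since $\sum_a\nu^a=0$, we have $\frac1m\sum_ah^a=h$. At height $\ell$, also put $\rho=h+\omega(y)+\sum_{\ell'<\ell}\omega(w_{\ell'})$. A point *touches* a key if the corresponding $\sigma$ is at most $\frac12$. It *solves* leaf $k$ if $\langle\theta_k,\bar y\rangle\ge\frac14$.

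**Lemma 2.** *For regular data, the following hold at every node of height $\ell$.*

1) *$0\le\rho\le\tau_\ell$.*
2) *$\|\nabla h^a\|\le C(\sqrt m+\tau_\ell^{1/3})$ and $\|\nabla^2h^a\|\le C\sqrt m$.*
3) *Any point with $\|\nabla h\|<\frac12$ satisfies $h\ge\tau_\ell-W_\ell$ and touches every key on the rightmost branch of the node's subtree.*

*Proof.* 1) This holds at a leaf because $|100\langle\theta_k,\bar y\rangle|\le200$. At an internal node it follows by induction from

$$\rho=(1-\alpha)\big[\rho_-+R_\ell\psi_\ell(h_-)\phi\big]+\alpha\big[\rho_++\tau_\ell+10R_\ell\big]+R_\ell\beta.\tag{9}$$

In particular, $|h_+-h_-|\le\tau_\ell$.

2) Let $\Lambda_\ell$ and $\Gamma_\ell\ge1$ bound $\|\nabla h\|$ and $\|\nabla^2h\|$ at height $\ell$. Both can be taken to be absolute constants at height $0$. In (8), the first two derivatives of $\alpha,\beta,\phi$ with respect to $w_\ell$ are $O(R_\ell^{-1})$ and $O(R_\ell^{-2})$. Those of $\psi_\ell$ are $O(W_\ell^{-1})$ and $O(W_\ell^{-2})$. The Hessian terms $(1-\alpha)\nabla^2h_-+\alpha\nabla^2h_+$ and $-\nabla^2\omega(w_\ell)$ lie in different diagonal blocks, so together they have norm at most $\Gamma_\ell$. The product rule then gives

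$$\Lambda_{\ell+1}\le\Big(1+\frac{CR_\ell}{W_\ell}\Big)\Lambda_\ell+\frac{C\tau_\ell}{R_\ell},$$

$$\Gamma_{\ell+1}\le\Big(1+\frac{CR_\ell}{W_\ell}\Big)\Gamma_\ell+C\Big(\frac{R_\ell\Lambda_\ell^2}{W_\ell^2}+\frac{\Lambda_\ell}{R_\ell}+\frac{\tau_\ell}{R_\ell^2}\Big).$$

The ratios $R_\ell/W_\ell=\tau_\ell^{-1/6}$ are summable, so the first recursion yields $\Lambda_\ell\le C\tau_\ell^{1/3}$. The additive term in the second is then $O(\tau_\ell^{-1/3})$, and hence $\Gamma_\ell\le C$.

At every node, $|\nu^a|\le400\sqrt m$. The gradient and Hessian of $\nu^a$ are $O(\sqrt m)$ at a leaf. Their bounds increase by $O(\sqrt m/R_\ell)$ from height $\ell$ to height $\ell+1$, and these increments are summable.

3) At a leaf, $\nabla h$ equals $\nabla\chi$ times a factor of at least $1$, so $\|\nabla\chi\|<\frac12$. Split $\theta_k$ into its signed component $\theta_\parallel$ along $y$ and its orthogonal component $\theta_\perp$, using any direction if $y=0$. The corresponding components of $\nabla\chi$ are

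$$100\,\theta_\parallel/\omega^3-\|\bar y\|\qquad\text{and}\qquad100\,\theta_\perp/\omega.$$

If $\omega\le2$, then $|\theta_\parallel|<0.12$ and $\|\theta_\perp\|<0.01$, which contradicts regularity. So $\omega>2$ and $\|\bar y\|>0.86$. The first component now gives $\omega^3<300\,\theta_\parallel\le600$, so $\theta_\parallel>0$ and $\omega<9$. The second gives $\|\theta_\perp\|<0.045$, so $\theta_\parallel>0.49$. Therefore $\chi>49\cdot0.86-9>30$, and $h\ge\tau_0-200\ge\tau_0-W_0$.

Now take a node of height $\ell+1$, and suppose that $\sigma\ge\frac18$. Differentiate in $w_\ell$ along the unit vector $e$ that points away from $R_\ell\pi$:

$$\partial_eh=\frac{\alpha'}{R_\ell}\big[h_++\tau_\ell+10R_\ell-h_--R_\ell\psi_\ell(h_-)\phi\big]+(1-\alpha)\psi_\ell(h_-)\phi'+\beta'-\frac{\langle w_\ell,e\rangle}{\omega(w_\ell)}.$$

The bracket is nonnegative, so each of the first three terms is nonpositive. There are three cases.

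- If $\frac18\le\sigma\le\frac14$, then $\partial_eh\le-2+1$.
- If $\frac14<\sigma\le4$, the gradient in the other variables is $(1+R_\ell\psi_\ell'(h_-)\phi)\nabla h_-$. Hence $\|\nabla h_-\|<\frac12$, and $\psi_\ell(h_-)=1$ by induction. Again $\partial_eh\le-2+1$.
- If $\sigma>4$, then $\partial_eh\le-\langle w_\ell,e\rangle/\omega(w_\ell)\le-(\sigma-1)/(\sigma+2)<-\frac12$.

Each case contradicts $\|\nabla h\|<\frac12$. So $\sigma<\frac18$, and the gradient in the other variables is $\nabla h_+$. The induction hypothesis thus applies to the right child. Since $\omega(w_\ell)\le2R_\ell$, we obtain $h\ge\tau_{\ell+1}-W_\ell-3R_\ell\ge\tau_{\ell+1}-W_{\ell+1}$. ∎

### C. What a Measurement Reveals

Let $t_\ell(k)$ be the number of leaves to the right of $k$ in the subtree of height $\ell$ that contains $k$. Let $\mathcal K$ be the set of leaves $k<N-1$ such that

$$\big(t_\ell(k)+\tfrac12\big)\tau_0\ge2W_\ell\quad\text{for all }0\le\ell\le H.\tag{10}$$

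For any $X>0$, at most $2X$ nonnegative integers $t$ satisfy $t+\frac12<X$. So the fraction of leaves that violate (10) at height $\ell$ is at most $4W_\ell/(2^\ell\tau_0)\le8\tau_\ell^{-1/6}$. By (7), $|\mathcal K|\ge N/2-1$, which is at least $N/4$ when $N\ge4$.

**Lemma 3.** *For each $k\in\mathcal K$ and each $a$, there is a smooth function $\hat h_k^a$ determined by the keys $\pi_1,\dots,\pi_k$, the shares of the leaves before $k$, and the single share $\xi_{a,k}$. For regular data, the root function $h^a$ equals $\hat h_k^a$ on the open set of points that neither solve leaf $k$ nor touch a key of index greater than $k$.*

*Proof.* Fix such a point. We first show that the ancestor of $k$ at height $\ell$ satisfies

$$\tau_\ell-\rho\ge\big(t_\ell(k)+\tfrac12\big)\tau_0.\tag{11}$$

At the leaf, $\chi<25$, so $\rho<225\le\tau_0/2$. Now consider the ancestor at height $\ell+1$. If $k$ is in its right subtree, (9) gives $\tau_{\ell+1}-\rho\ge\tau_\ell-\rho_+$, and $t_{\ell+1}(k)=t_\ell(k)$. If $k$ is in its left subtree, its key has index greater than $k$, so $\alpha=\beta=0$. Then (9) gives $\tau_{\ell+1}-\rho\ge\tau_\ell+(\tau_\ell-\rho_-)$. Since $t_{\ell+1}(k)=t_\ell(k)+2^\ell$ and $\tau_\ell\ge2^\ell\tau_0$, this proves (11).

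We now compute $h^a$ along the same path. At the leaf,

$$h^a=200+100\sqrt m\,\langle\xi_{a,k},\bar y\rangle-\omega(y).$$

When $k$ is in the left subtree, (10) and (11) give $h_-\le\rho_-\le\tau_\ell-2W_\ell$. Hence $\psi_\ell(h_-)=0$ and

$$h^a=h^a_--\omega(w_\ell).$$

When $k$ is in the right subtree,

$$h^a=(1-\alpha)\big[h^a_-+R_\ell\psi_\ell(h_-)\phi\big]+\alpha\big[h^a_++\tau_\ell+10R_\ell\big]+R_\ell\beta-\omega(w_\ell).$$

Everything in this expression except $h^a_+$ is determined by the leaves before $k$ and the keys of index at most $k$. Define $\hat h^a_k$ by using these three formulas at all points and for all data. ∎

### D. Locating a Sum of Independent Vectors

**Lemma 4.** *Let $\xi_1,\dots,\xi_m\sim\mathcal N(0,I_q/q)$ be independent, and let $\theta=m^{-1/2}\sum_a\xi_a$. Partition $(\mathbb R^q)^m$ into at most $M$ measurable product sets $E=E_1\times\dots\times E_m$. Assign to each a list $\mathcal Y_E$ of at most $T$ vectors of norm at most $1$. For the random cell $E$ that contains $(\xi_1,\dots,\xi_m)$,*

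$$\mathbb E\max_{y\in\mathcal Y_E}|\langle\theta,y\rangle|\le C\sqrt{\Big(1+\frac{\log M}m\Big)\frac{\log(2T)}q}.$$

*Proof.* Put $X_a=\sqrt q\,\xi_a$. For each cell of positive probability, put $\kappa_a=-\log\mathbb P(\xi_a\in E_a)$. The expectation of $\sum_a\kappa_a$ is the entropy of the cell, so it is at most $\log M$.

Given the cell, the $X_a$ are independent. For $\|y\|\le1$, we have $\mathbb E[\exp(\langle X_a,y\rangle^2/4)\mid E]\le\sqrt2\,e^{\kappa_a}$. Jensen's inequality gives

$$\mathbb E\Big[\exp\Big(\frac{\langle X_a,y\rangle^2}{8(1+\kappa_a)}\Big)\,\Big|\,E\Big]\le2.$$

So $\langle X_a,y\rangle$ is conditionally sub-Gaussian, with squared sub-Gaussian norm at most $8(1+\kappa_a)$. In particular, $\mu_a=\mathbb E[X_a\mid E]$ satisfies $\|\mu_a\|^2\le C(1+\kappa_a)$.

For $a\ne a'$, conditional independence gives $\mathbb E\langle\mu_a,\mu_{a'}\rangle=\mathbb E\langle X_a,X_{a'}\rangle=0$. Therefore

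$$\mathbb E\Big\|\sum_a\mu_a\Big\|^2\le C(m+\log M).$$

The standard bounds for sums and maxima of sub-Gaussian variables [23, Secs. 2.5–2.6] give

$$\mathbb E\Big[\max_{y\in\mathcal Y_E}\Big|\sum_a\langle X_a-\mu_a,y\rangle\Big|\ \Big|\ E\Big]\le C\sqrt{\Big(m+\sum_a\kappa_a\Big)\log(2T)}.$$

Take expectations, add the contribution of $\sum_a\mu_a$, and divide by $\sqrt{mq}$. ∎

### E. Completing the Proof

Let a protocol be $\epsilon$-accurate with finite traffic $\mathcal B$. By repeating its last action in silence, we may assume that it has exactly $T$ rounds. The constant $C_*$ is chosen after all other constants.

*The instance.* Take the layout of Lemma 1. Put $\mu=c_0\lambda L$ for a small absolute constant $c_0$, and let $N=2^H$ be the largest power of two not exceeding $c_0\lambda K/(48\tau_0)$. Put $q=\lceil d_I/2\rceil$ and $q_0=\lceil10\log T\rceil$. By (5) and Lemma 1,

$$4\le N\le K,\qquad q\ge\tfrac{1}{22}C_*\log^2T,\qquad q+Hq_0\le d_I.$$

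Let $x^\circ$ consist of $q+Hq_0$ coordinates owned by $I$, and put $z=\mu x^\circ/(4\sqrt\epsilon)$. Using the root functions, define

$$f_j(x)=-\frac n{mn_0}\cdot\frac{16\epsilon}\mu\,h^a(z)\quad\text{for }j\in A_a,$$

and let $f_j=0$ for all other agents. Then $f=-(16\epsilon/\mu)h(z)$ and $\|\nabla f\|=4\sqrt\epsilon\,\|\nabla h\|$.

For regular data, Lemma 2 shows that Assumption 1 holds:

- Each $\nabla f_j$ has Lipschitz constant at most $C\mu/\lambda\le L$.
- Each $f_j$ has Lipschitz constant at most $C\sqrt\epsilon\,N^{1/3}/\lambda\le C\sqrt\epsilon\,(nK)^{1/3}\le G$.
- The initial gap is at most $(16\epsilon/\mu)(\tau_H+H+1)\le48\tau_0N\epsilon/\mu\le F$.

Regularity concerns $(m+1)N\le T$ vectors with law $\mathcal N(0,I_q/q)$. By concentration of their norms, it fails with probability at most $2Te^{-cq}\le1/20$.

*Choosing a cut.* For an integer $0\le t<r$, let $U_a(t)$ be the set of agents within distance $t$ of $A_a$. Call a link *cut at depth $t$* if, for some $a$, exactly one of its endpoints lies in $U_a(t)$. That endpoint is at distance exactly $t$ from $A_a$. The neighborhoods in a layout are disjoint, so a link is cut at no more than two depths.

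Hence, for some depth, the number $X$ of bits sent over cut links satisfies $\mathbb E[X\mathbf 1_{\rm regular}]\le2\mathcal B/r$. The expectation is over the data and the seed. Fix this depth, write $U_a$ for the corresponding sets, and call these bits *cut bits*.

*A simulated run.* We run the protocol with modified feedback, controlled by a pointer that starts at $\min\mathcal K$. In round $t$, the chosen actions determine a point $z(t)$. As long as $z(t)$ solves the leaf under the pointer, the pointer advances to the next element of $\mathcal K$. If it passes the last element, the run stops and is called *complete*. Otherwise it rests at some $k$, and the feedback in this round is computed with $\hat h_k^a$ in place of $h^a$.

Call the run *lucky* if some $z(t)$ touches a key whose index exceeds the resting position of the pointer in that round. Until the pointer reaches a position at least $k'$, the run does not depend on $\pi_{k'}$. A fixed point touches this key only if the key lies in a fixed cap $\{\langle\pi,e\rangle\ge\sqrt3/2\}$. Such a cap has measure at most $\exp(-3q_0/8)$ [24, Lemma 2.2]. So the run is lucky with probability at most $TN\exp(-3q_0/8)\le1/20$.

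Suppose that the data are regular and the run is not lucky. By Lemma 3, the simulated run coincides with the real one until it stops. This includes gradient feedback, because the lemma gives equality on an open set. If the run is not complete, then $z(T)$ does not touch $\pi_{N-1}$. That key lies on the rightmost branch, so Lemma 2 gives $\|\nabla f(x(T))\|^2\ge4\epsilon$.

By Markov's inequality, each of the events $\{\text{regular},\ \|\nabla f(x(T))\|^2\ge4\epsilon\}$ and $\{\text{regular},\ X>8\mathcal B/r\}$ has probability at most $1/4$. Consequently,

$$\mathbb P\big(\text{the simulated run is complete with at most }8\mathcal B/r\text{ cut bits}\big)\ge\tfrac25.\tag{12}$$

*The cost of one leaf.* Put $B_0=\lfloor c_1mq/\log^2T\rfloor+1$ for a small absolute constant $c_1$. Call $k\in\mathcal K$ *cheap* if the pointer enters and leaves $k$ with fewer than $B_0$ cut bits sent in between. We claim that each $k$ is cheap with probability at most $1/10$.

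Condition on the seed, all keys, and the shares of the leaves before $k$. These determine whether the pointer enters $k$, the round $t_0$ in which it does so, and every agent's history at that moment. The shares $\xi_{1,k},\dots,\xi_{m,k}$ keep their original law.

Continue the run from that moment to round $T$ with the pointer frozen at $k$. Order the cut bits by round, then by directed link, then by position in the message. Let $\Pi$ list the first $B_0$ of them with their rounds and directed links, or all of them if there are fewer. Let $t_*$ be the round of the $B_0$-th bit, or $T$ if there is no such bit. The transcript $\Pi$ determines $t_*$, and it takes at most $(2n^2T+1)^{B_0}\le T^{4B_0}$ values.

The transcript specifies every message on a cut link in rounds $t_0,\dots,t_*-1$, including the empty ones. Agents outside $\bigcup_aU_a$ have zero cost, so these messages determine their behavior through round $t_*$. These agents include $I$. Hence $\Pi$ determines $z(t_0),\dots,z(t_*)$.

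Given these points and the incoming cut messages, the behavior of $U_a$ through round $t_*$ depends only on $\xi_{a,k}$, by Lemma 3. For an attainable value of $\Pi$, let $E_a$ be the set of shares for which $U_a$ then sends bits consistent with that value. By induction on the rounds, the value occurs exactly on $E_1\times\dots\times E_m$.

If $k$ is cheap, one of $z(t_0),\dots,z(t_*)$ solves it. Apply Lemma 4 to the corresponding vectors $\bar y$, and then Markov's inequality. The probability that $k$ is cheap is at most

$$C\sqrt{\Big(1+\frac{4B_0\log T}m\Big)\frac{\log(2T)}q}\le\frac1{10},$$

when $c_1$ is small and $C_*$ is large. This proves the claim.

*Summing over the leaves.* By Markov's inequality, with probability at least $4/5$ fewer than half of the leaves in $\mathcal K$ are cheap. This event intersects the event in (12). On the intersection, the pointer passes all of $\mathcal K$, and at least half of these leaves take $B_0$ or more cut bits each. Thus $8\mathcal B/r\ge|\mathcal K|B_0/2$, and

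$$\mathcal B\ge\frac{c\,rNmq}{\log^2T}\ge\frac{c\,VK}{\log^2T}\ge\frac{c\,\gamma dK}{\log^4(2n)\log^2T}.\qquad∎$$

## APPENDIX II
## PROOFS OF THEOREM 2 AND COROLLARY 1

**Lemma 5.** *For $\delta\in(0,1]$, the integers $M_j=M_j(\delta)$ satisfy*

$$M_j\le n^2+1,\qquad\frac1{n^2}\sum_j(M_j-1)\le\ell_n\delta^2.$$

*If $J$ contains each $j$ with probability $1/M_j$, then $J\cup\{o\}$ is contained in a subtree of $\mathcal G$ whose expected number of links is at most $3\gamma_o/\delta$.*

*Proof.* Since $Z_o(r)\ge(|A|/n)^{2/3}$, we have $M_{j,r}\le n^2$. Summing (4) over the parts gives $n^{-2}\sum_jM_{j,r}\le\delta^2$ at every scale. Also $M_j-1\le\sum_rM_{j,r}$. This proves both inequalities.

Fix a representative in each part. Let $c_r(j)$ be the representative of the part of $j$ at scale $r$, or $o$ if $b_{oj}<r$. Then $c_r(j)$ is at distance less than $r$ from $j$. In particular, $c_1(j)=j$, and $c_r(j)=o$ for $r=2^{\ell_n}$.

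For every scale $r$ and every part $A$ that meets $J$, pick $j\in A\cap J$ and join $c_r(j)$ to $c_{2r}(j)$ by a path of length at most $3r$. This path ends at $o$, or at the representative of a part of the next scale that also meets $J$. The union of the paths therefore connects $J$ to $o$. Take a spanning tree of that union.

A part $A$ at scale $r$ meets $J$ with probability at most

$$\min\Big\{1,\frac{Z_o(r)(|A|/n)^{4/3}}{\delta^2}\Big\}\le\frac{Z_o(r)^{1/2}(|A|/n)^{2/3}}{\delta}.$$

So the expected number of links is at most $\sum_r3rZ_o(r)^{3/2}/\delta=3\gamma_o/\delta$. ∎

**Lemma 6.** *We have $\gamma_o\le\ell_n\gamma$ and $\sum_id_ib_{oi}\le8\ell_n\gamma d$.*

*Proof.* By (3), $\sum_id_i\gamma_i\le\ell_n\gamma d$, which gives the first claim.

For $i\ne o$, let $r$ be the largest power of two with $2r-1\le b_{oi}$. Then $r$ is a scale and $r>b_{oi}/4$. No agent is at distance less than $r$ from both $o$ and $i$. So $P_o(r)\ge\frac12$ or $P_i(r)\ge\frac12$. By (6), $\gamma_i=\max\{\gamma_i,\gamma_o\}\ge r/2\ge b_{oi}/8$. Multiply by $d_i$ and sum. ∎

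*Proof of Theorem 2.* In each coordinate, the forward difference and the rounding each contribute an error of at most $\zeta/(2\sqrt d)$. Hence $\|g_j(s)-\nabla f_j(x_s)\|\le\zeta$.

Put $e_s=v_s-\frac1n\sum_jg_j(s)$. Then $e_0=0$ and $e_s=e_{s-p}+\varepsilon_s$, where $p=p(s)$ and $\varepsilon_s$ is the sampling error of $D_s$. This error has mean zero given everything that precedes the draw of $J_s$. By independence of the sampling and Lemma 5,

$$\begin{aligned}\mathbb E\|\varepsilon_s\|^2&=\frac1{n^2}\sum_j(M_j-1)\,\mathbb E\|g_j(s)-g_j(s-p)\|^2\\&\le\frac{\mathbb E\big(L\|x_s-x_{s-p}\|+2\zeta\big)^2}{2p^2\ell_S}\le\frac1{2p^2\ell_S}\Big(\frac p2\sum_{s'=s-p}^{s-1}\mathbb E\|v_{s'}\|^2+8\zeta^2\Big).\end{aligned}$$

The errors $\varepsilon_s$ are mutually orthogonal in expectation, and $\varepsilon_s$ appears in $e_{s'}$ only for $s\le s'<s+p(s)$. There are at most $\ell_S$ values of $p$. For each value, the intervals $[s-p,s)$ with $p(s)=p$ are disjoint. Therefore

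$$\sum_{s<S}\mathbb E\|e_s\|^2\le\sum_{1\le s<S}p(s)\,\mathbb E\|\varepsilon_s\|^2\le\frac14\sum_{s<S}\mathbb E\|v_s\|^2+4\zeta^2S.\tag{13}$$

Smoothness of $f$ and the step size $1/(2L)$ give

$$\|\nabla f(x_s)\|^2+\tfrac12\|v_s\|^2\le4L\big(f(x_s)-f(x_{s+1})\big)+\|v_s-\nabla f(x_s)\|^2.$$

The last term is at most $2\|e_s\|^2+2\zeta^2$. Summing over $s$ and using (13), we get

$$\frac1S\sum_{s<S}\mathbb E\|\nabla f(x_s)\|^2\le\frac{4LF}S+10\zeta^2\le\epsilon.$$

So the protocol is $\epsilon$-accurate. Each step takes $d+1$ rounds of measurement and at most $2n$ rounds of communication, for $O(dK)$ rounds in total.

Each link of a summation tree carries $d$ integers. By Lemma 5, the expected number of integers sent is at most

$$nd+3d\gamma_o\sqrt{2\ell_n\ell_S}\sum_{1\le s<S}p(s)+S\sum_id_ib_{oi}.$$

Here $\sum_sp(s)\le S\ell_S$. Also $n\le3\gamma K$, by Proposition 1 and $K\ge\sqrt n$. By Lemma 6, the total is $O(\gamma dK\ell_n^{3/2}\ell_S^{3/2})$. Every integer has magnitude at most $2n(n^2+1)(G\sqrt d/\zeta+1)$, so it fits in $O(\log(d+dG^2/\epsilon))$ bits. ∎

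*Proof of Corollary 1.* A protocol with $T'$ rounds has traffic at most $QT'$. If $T'\le\lceil ndK\rceil$, Theorem 1 gives $T'=\tilde\Omega(\gamma dK/Q)$. Otherwise the same bound follows from $\gamma\le2n$.

For the upper bound, run Algorithm 1 with accuracy $\epsilon/2$. Its number of bits depends only on the seed. Condition the seed on this number being at most twice its mean. That event has probability at least $\frac12$, so the conditioned protocol is $\epsilon$-accurate. Spread the transmissions of each round over as many rounds as the channel requires. The total number of rounds is $O(dK)+\tilde O(\gamma dK/Q)$, which is $\tilde O(\gamma dK/Q)$ because $Q\le\gamma$. ∎
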